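# POLYNOMIAL AND SPLINE ESTIMATORS WITH MASSART'S CONSTANTS ON SOBOLEV CLASSES

Claude

*Autonomous unpublished manuscript*

*Abstract.* For distribution functions on $[0,1]$ with $\|F''\|_2\le M$, where $M>0$ is fixed, the least degree of a polynomial estimator satisfying the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constants, at all accuracies simultaneously, is shown to be of exact order $\sqrt{n/\log n}$. An explicit estimator attains this order. Analogous results are proved under $\|F''\|_p\le M$, $1\le p\le 3$, for polynomials and for splines with equally spaced knots on the line. For $p>2$ the polynomial lower bound assumes $M\ge36$.

2020 *Mathematics Subject Classification*: Primary 62G05; Secondary 62G30, 60E15, 41A10.

*Key words and phrases*: distribution function, Dvoretzky–Kiefer–Wolfowitz inequality, polynomial estimator, spline estimator, least degree.

**1. Introduction.** Throughout, $X_1,\dots,X_n$ are independent observations with a continuous distribution function $F$, and $F_n$ is their empirical distribution function. For $D_n=\|F_n-F\|_\infty$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [5], with the constants found by Massart [9], reads

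$$P\{D_n>\varepsilon\}\le 2e^{-2n\varepsilon^2},\qquad \varepsilon>0. \tag{1.1}$$

Call an estimator $\hat F$ *lossless* on a class $W$ of distribution functions if

$$P_F\{\|\hat F-F\|_\infty>\varepsilon\}\le 2e^{-2n\varepsilon^2}\quad\text{for all }\varepsilon>0\text{ and }F\in W. \tag{1.2}$$

Such an estimator can replace $F_n$ in every confidence band and sample size calculation based on (1.1). We ask how small the degree of a lossless polynomial estimator can be.

Let $I=[0,1]$ or $I=\mathbb R$. Denote by $W_{p,M}(I)$ the class of distribution functions concentrated on $I$ whose density is locally absolutely continuous on $I$ and which satisfy $\|F''\|_{L^p(I)}\le M$. For these classes the supremum in (1.2) is taken over $I$.

Some restriction on $F$ is needed. Zieliński [11] for kernel estimators, and Ciesielski and Zieliński [4] for the polynomial estimator $T_mF_n$ of Durrmeyer type, showed that no DKW type inequality holds over all continuous $F$. On $W_{2,M}[0,1]$, Theorem 4.2 of [4] guarantees accuracy $\varepsilon$ with error probability below $\eta$, under conditions which require

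$$m>(2M/\varepsilon)^4,\qquad n>2\varepsilon^{-2}\log(2/\eta). \tag{1.3}$$

(We normalize $M$ as in [4, Theorem 2.2].) This is four times the sample size given by (1.1). Adell, Alcalá and Sangüesa [1, Corollary 4.2] obtained explicit bands around Bernstein polynomials, with the degree governed by a modulus of smoothness; these bands are twice as wide as those from (1.1). They treat kernel estimators in [2]. In [1], [2] and [4] a bound for the bias is added to a bound for $D_n$. Giné and Nickl [8] proved exponential inequalities for the distance between $F_n$ and integrated wavelet or spline estimators, which give the limit law of $F_n$ but not (1.2).

We prove that, for every fixed $M>0$, the least degree $m^*(n)$ of a polynomial estimator which is lossless on $W_{2,M}[0,1]$ satisfies

$$m^*(n)\asymp\sqrt{n/\log n}\qquad(n\to\infty). \tag{1.4}$$

The upper bound is attained by an explicit polynomial distribution function. The lower bound applies to every estimator with polynomial values. Hence, for fixed $M$ and $\eta$, the sample size in (1.3) can be divided by four while the degree drops from order $\varepsilon^{-4}$ to order $\varepsilon^{-1}(\log(1/\varepsilon))^{-1/2}$. The estimator $T_mF_n$ of [4] is itself lossless as soon as $m$ exceeds a constant multiple of $n/\log n$. If only one pair $(\varepsilon,\eta)$ matters, with $\eta$ fixed and $\varepsilon$ small, the optimal degree at the reduced sample size is of order $\varepsilon^{-2/3}$.

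The worst-case bias in (1.4) is of order $(\log n/n)^{3/4}$. It does no harm because it can be that large only in a few places, and the empirical process rarely comes close to a barrier at a given place without crossing it somewhere. Section 2 contains the approximation theory and Section 3 the probability. Polynomial estimators are treated in Section 4, and the spline estimators of [4] in Section 5.

We always assume $1\le p\le3$, $M>0$, $n\ge2$, $m\ge1$, and write

$$s=2-\frac1p,\qquad \delta_n=\Big(\frac{\log n}{n}\Big)^{1/4},\qquad h_n=\Big(\frac{\delta_n^3}{M}\Big)^{1/s}. \tag{1.5}$$

The letters $C,c$ denote positive absolute constants which may change from line to line. We make no attempt to obtain numerically useful values for them.

**2. Tools from approximation theory.** Let $h>0$ and $A\ge1$. A family $(\kappa_x)_{x\in I}$ of probability measures on $\mathbb R$ will be called an *$(h,A)$-smoother* if each $\kappa_x$ has mean $x$ and the following holds. There are a partition of $I$ into intervals $I_j$ with $0<|I_j|\le h$ and probability measures $\mu_j$ on $I$ such that, for $x\in I_j$ and $u\ge0$,

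$$\kappa_x\ge \frac{\mu_j}{A},\qquad \int_{|y-x|\ge u}|y-x|\,\kappa_x(dy)\le \frac{A|I_j|}{(1+u/h)^{2}}. \tag{2.1}$$

LEMMA 2.1. *Let $(\kappa_x)$ be an $(h,A)$-smoother, and let $\Phi:\mathbb R\to\mathbb R$ have a locally absolutely continuous derivative with $\Phi''\in L^p$. There are numbers $\beta_j\ge0$ with*

$$\Big(\sum_j\beta_j^3\Big)^{1/3}\le 8A^2h^s\|\Phi''\|_p$$

*such that, for every bounded Borel function $Z$ and every $x\in I$,*

$$\Big|\int(\Phi+Z)\,d\kappa_x-\Phi(x)\Big|\le\max\Big\{\|Z\|_\infty,\ \sup_j\Big(\int|Z|\,d\mu_j+\beta_j\Big)\Big\}. \tag{2.2}$$

*Proof.* Put $w(x)=\int(1+|z-x|/h)^{-2}|\Phi''(z)|\,dz$. Then $\|w\|_p\le2h\|\Phi''\|_p$, and $w(x)\le4w(x')$ for $|x-x'|\le h$. By Taylor's formula,

$$|\Phi(y)-\Phi(x)-\Phi'(x)(y-x)|\le|y-x|\int_{|z-x|\le|y-x|}|\Phi''(z)|\,dz.$$

Integrating against $\kappa_x$ and using (2.1), we get

$$b_j:=\sup_{x\in I_j}\Big|\int\Phi\,d\kappa_x-\Phi(x)\Big|\le4A|I_j|\inf_{I_j}w .$$

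Therefore $\sum b_j^p\le(4A)^ph^{p-1}\|w\|_p^p$. Since $p\le3$, the numbers $\beta_j=Ab_j$ satisfy the required bound. For $x\in I_j$, the first part of (2.1) shows that the left side of (2.2) is at most

$$\Big(1-\frac1A\Big)\|Z\|_\infty+\frac1A\Big(\int|Z|\,d\mu_j+\beta_j\Big).\qquad\blacksquare$$

We apply the lemma to three operators. The first combines two classical devices, the Jackson kernel and reflection at the endpoints. Given $m$, let $q$ be the largest odd integer with $4q-3\le m$; then $q\ge m/8$. The function

$$J(u)=\gamma_q\Big(\frac{\sin(q\arcsin(u/2))}{u}\Big)^4,\qquad |u|\le2,$$

is an even polynomial of degree $4q-4$. Choose $\gamma_q$ so that $K=J1_{[-1,1]}$ is a probability density. For a distribution function $G$ on $[0,1]$ put

$$\bar G(x)=\int_0^x\!\int[J(z-y)+J(z+y)+J(z+y-2)]\,dG(y)\,dz,\qquad Q_mG=\frac{\bar G}{\bar G(1)}. \tag{2.3}$$

Thus $Q_mG$ is a distribution function on $[0,1]$ and belongs to the space $\Pi_m$ of polynomials of degree at most $m$. We write $\tilde G$ for the extension of $G$ to $[-1,2]$ given by $\tilde G(-y)=-G(y)$ and $\tilde G(1+y)=2-G(1-y)$ for $0<y\le1$.

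The other two operators are those of [4]. With $N_{i,m}(x)=\binom mi x^i(1-x)^{m-i}$,

$$T_mG(x)=(m+1)\sum_{i=0}^m\int N_{i,m}\,dG\int_0^xN_{i,m}(y)\,dy. \tag{2.4}$$

Next, let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The B-spline $N^{(r)}_{i,h}$ is $h$ times the density of $h(i+U_1+\dots+U_r)$. For integers $1\le k\le r$ with $r-k=2\nu$ even, and a distribution function $G$ on $\mathbb R$,

$$T_h^{(k,r)}G(x)=\frac1h\sum_{i\in\mathbb Z}\int N^{(k)}_{i+\nu,h}\,dG\int_{-\infty}^xN^{(r)}_{i,h}(y)\,dy. \tag{2.5}$$

This is a spline of degree $r$ with knots $h\mathbb Z$.

In the next proposition $G$ has no atoms at $0$ and $1$ in (i) and (ii), and none at the knots in (iii). Almost surely this holds for $G=F_n$.

PROPOSITION 2.2. (i) *The measures $\kappa_x(dy)=K(x-y)\,dy$, $x\in[0,1]$, form a $(1/q,C)$-smoother, and*

$$\Big|Q_mG(x)-\int\tilde G\,d\kappa_x\Big|\le Cm^{-3}.$$

(ii) *$T_mG(x)=\int G\,d\kappa_x$ for an $(h,C)$-smoother with $h\le m^{-1/2}$, whose measures are concentrated on $[0,1]$.*

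(iii) *$T_h^{(k,r)}G(x)=\int G\,d\kappa_x$ for an $(h,A)$-smoother with $A$ depending only on $r$.*

*The smoothers do not depend on $G$.*

*Proof.* (i) The quotient in the definition of $J$ is at most $\min(q/2,1/|u|)$ in absolute value, and at least $q/\pi$ for $|u|\le1/q$. Hence $\gamma_q\asymp q^{-3}$ and

$$J(u)\le Cq(1+q|u|)^{-4}\quad(|u|\le2),\qquad J(u)\ge cq\quad(|u|\le1/q).$$

This gives (2.1) for the partition into $q$ equal intervals, with $\mu_j$ uniform on $I_j$.

The measure $d\tilde G$ is the sum of $dG$ and its mirror images in $0$ and $1$. By symmetry, $\int\tilde G\,d\kappa_x$ equals $0$ at $x=0$ and $1$ at $x=1$. It is therefore given by the formula for $\bar G(x)$ with $K$ in place of $J$. Since $0\le J-K\le Cq^{-3}$ on $[-2,2]$, we obtain

$$0\le\bar G(x)-\int\tilde G\,d\kappa_x\le Cq^{-3}.$$

In particular $0\le\bar G-Q_mG\le\bar G(1)-1\le Cq^{-3}$.

(ii) Let $U_{(1)}<\dots<U_{(m)}$ be the order statistics of $U_1,\dots,U_m$, and put $U_{(0)}=0$, $U_{(m+1)}=1$. The identities

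$$(m+1)\int_0^xN_{i,m}=\sum_{j>i}N_{j,m+1}(x),\qquad \sum_{i<j}N_{i,m}(y)=P\{U_{(j)}>y\}\quad(0<y<1)$$

give $T_mG(x)=E\,G(Y)$, where $Y=U_{(L)}$ and $L$ is an independent binomial variable with parameters $m+1$ and $x$. This is the familiar genuine Bernstein–Durrmeyer operator. Let $\kappa_x$ be the law of $Y$. The moments of the binomial and beta laws yield

$$EY=x,\qquad E(Y-x)^2=\frac{2x(1-x)}{m+2},\qquad E(Y-x)^4\le\frac{C}{m^2}.$$

Divide $[0,\pi/2]$ into $\lceil2\sqrt m\rceil$ intervals of equal length $h$, and let $I_j$ be their images under $x=\sin^2\vartheta$. The derivative $\sin2\vartheta=2\sqrt{x(1-x)}$ is non-negative and concave in $\vartheta$, so

$$h\sqrt{x(1-x)}\le|I_j|\le h\quad\text{for }x\in I_j.$$

The Cauchy–Schwarz and Markov inequalities now bound the integral in (2.1) by $C|I_j|\min(1,h^2/u^2)$.

Each $N_{i,m+1}$ is unimodal, so on $I_j$ it is at least the smaller of its two endpoint values $v_i,v_i'$. Moreover,

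$$\sum_i\min(v_i,v_i')\ge\frac12\Big(\sum_i\sqrt{v_iv_i'}\Big)^2=\frac12\cos^{2m+2}h\ge c.$$

Mixing the laws of the $U_{(i)}$ with weights proportional to $\min(v_i,v_i')$ gives $\mu_j$.

(iii) We use the identity $\sum_{j\ge i}N^{(r+1)}_{j,h}(x)=P\{h(i+U_1+\dots+U_r)\le x\}$, and the same identity with $k-1$ in place of $r$. They give the representation with

$$\kappa_x=\sum_jN^{(r+1)}_{j,h}(x)\,\pi_j,$$

where $\pi_j$ is the law of $h(j+\nu+1+U_1+\dots+U_{k-1})$. The measure $\pi_j$ is concentrated on the support of $N^{(r+1)}_{j,h}$, and its mean is $h(j+(r+1)/2)$. The standard identity $\sum_jh(j+(r+1)/2)N^{(r+1)}_{j,h}(x)=x$ shows that $\kappa_x$ has mean $x$. Also, $\kappa_x$ is concentrated within distance $(r+1)h$ of $x$.

Take the halves of the knot intervals as the partition. On each of them some $N^{(r+1)}_{j,h}$ is bounded below by a positive constant depending only on $r$, and (2.1) follows. ∎

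The lower bounds rest on Bernstein's inequality. If $S\in\Pi_m$ and $\Delta$ is a compact interval, then

$$|S'|\le\frac{3m}{|\Delta|}\max_\Delta|S|\quad\text{on the middle half of }\Delta. \tag{2.6}$$

For $0<\ell\le1/4$ let $\varphi_\ell(x)=\cos^2(\pi(x-1/2)/(2\ell))$ if $|x-1/2|\le\ell$, and $\varphi_\ell(x)=0$ otherwise. Note that

$$|\varphi_\ell'|\le\frac{\pi}{2\ell},\qquad\|\varphi_\ell''\|_p\le10\,\ell^{-s}. \tag{2.7}$$

LEMMA 2.3. *If $S\in\Pi_m$ and $|S(x)-\varphi_\ell(x)|\le\frac1{10}(1+|x-1/2|/\ell)$ on $[0,1]$, then $m\ge1/(12\ell)$.*

*Proof.* The polynomial $R(x)=\ell\,(S(x)-S(1/2))/(x-1/2)$ satisfies $R(1/2-\ell)\ge0.7$ and $R(1/2+\ell)\le-0.7$. Also $|R|\le1.3$ on the part of $[0,1]$ outside $\Delta_0=[1/2-\ell,1/2+\ell]$. Put $L=\max_{\Delta_0}|R|$. Then $\max_{[0,1]}|R|\le2L$, so $|R'|\le6mL$ on $\Delta_0$ by (2.6). As $R$ has a zero in $\Delta_0$, we get $L\le12m\ell L$. ∎

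**3. How much bias the DKW inequality can absorb.** We write

$$\mathrm{kl}(u,t)=u\log\frac ut+(1-u)\log\frac{1-u}{1-t}=\int_t^u\frac{u-y}{y(1-y)}\,dy$$

and use three known facts.

(A) *The Smirnov–Birnbaum–Tingey formula* [3]. For $0<x<1$ and $t_i=i/n-x$,

$$P\{\sup(F_n-F)>x\}=\sum_{nx<i\le n}p_i,\qquad p_i=\frac{x}{1-t_i}\binom ni t_i^i(1-t_i)^{n-i}.$$

(B) *The refined Pinsker inequality* (see [6]): $\mathrm{kl}(t+x,t)\ge2x^2+\frac49x^4$.

(C) *Ford's estimate* [7, Theorem 1]. Take $i\ge1$ independent uniform points in an interval. The probability that their counting function never exceeds the line with height $u>0$ at the left end and $i+w$, $w>0$, at the right end equals $1-e^{-2uw/i}+O((u+w)/i)$, uniformly in $i,u,w$. Consequently, it is at most $C(u+1)(w+1)/(i+1)$ for all $i,u,w\ge0$.

The first lemma measures the reserve in (1.1). Its quartic term is due to Reeve [10], and we follow his choice of exponential tilt. The linear term is well known in asymptotic form (see [7, (1.2)]). We need both terms at once, uniformly in $n$ and $x$.

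LEMMA 3.1. *There is an absolute constant $a\in(0,1/10]$ such that*

$$P\{D_n>x\}\le2\exp(-2nx^2-ax-anx^4)\quad\text{for }x\ge\frac1{2\sqrt n}.$$

*Proof.* By symmetry it suffices to bound the sum in (A), and we may assume $x<1$. Consider

$$\rho(t)=\mathrm{kl}(t+x,t)=\int_0^x\frac{x-v}{(t+v)(1-t-v)}\,dv,\qquad0<t\le1-x.$$

We have $\rho(t)\to\infty$ as $t\to0$ and $\rho'(t)\to\infty$ as $t\to1-x$. So the minimum $\Lambda$ of $\rho$ is attained at an interior point $t_*$. The integral shows that $1/2-x\le t_*\le1/2$. Put

$$\theta=\frac{x}{1-t_*-x}>x,\qquad g(t)=(t+x)\log\Big(1+\frac\theta t\Big)-\log(1+\theta)\quad(t>0).$$

The difference $\rho(t)-g(t)=\mathrm{kl}\big(t+x,\frac{t+\theta}{1+\theta}\big)$ is non-negative and vanishes at $t_*$. Hence $g(t_*)=\Lambda$ and $g'(t_*)=0$. Also $g'(\infty)=0$ and

$$g''(t)=\theta\,\frac{x\theta-(\theta-2x)t}{t^2(t+\theta)^2}.$$

Thus $\int_{t_*}^\infty g''=0$. It follows that $\theta>2x$, and that $\bar t=x\theta/(\theta-2x)$ is the mean of $t$ on $[t_*,\infty)$ with respect to the weight $t^{-2}(t+\theta)^{-2}$. The ratio of this weight to $t^{-4}$ is increasing, so $\bar t\ge3t_*/2$. Since $g'$ increases on $(0,\bar t)$ and then decreases to zero, $g$ decreases on $(0,t_*)$ and increases on $(t_*,\infty)$.

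Abel's identity gives

$$\sum_{i=0}^n\binom ni x(1-t_i)^{n-i-1}(t_i+\theta)^i=(1+\theta)^n,$$

and all terms are positive because $\theta>x$. Keeping those with $i>nx$, we obtain

$$\sum_{nx<i\le n}p_ie^{ng(t_i)}\le1. \tag{3.1}$$

In particular $\sum p_i\le e^{-n\Lambda}$. By (B) this proves the lemma for $x>1/8$, since then $x\le512nx^4$.

Now let $x\le1/8$, so that $n\ge16$. Put $d=1/(32x\sqrt n)$; then $d\le1/16\le t_*/4$. For $|t-t_*|\le d$,

$$g''(t)=\frac{x}{t^2}\Big(\frac{\theta}{t+\theta}\Big)^2\Big(1-\frac t{\bar t}\Big)\ge\frac{x^3}6.$$

Hence $n(g(t_i)-\Lambda)\ge nx^3d^2/12=cx$ whenever $|t_i-t_*|>d$.

There are at most $2nd+1$ other indices. For them $t_i\le9/16$ and $5/16\le i/n\le11/16$, so Stirling's formula gives $p_i\le3xn^{-1/2}e^{-n\Lambda}$. Their total contribution $\tau$ to $e^{n\Lambda}\sum p_i$ is therefore at most $3/16+3/32<1/2$. By (3.1),

$$e^{n\Lambda}\sum p_i\le\tau+(1-\tau)e^{-cx}\le\tfrac12(1+e^{-cx})\le e^{-cx/4},$$

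and (B) completes the proof. ∎

LEMMA 3.2. *If $x\ge1/(2\sqrt n)$, $0<\beta\le x/2$ and $t\in\mathbb R$, then*

$$P\{D_n\le x,\ |F_n(t)-F(t)|>x-\beta\}\le Cn^{-1/2}x^2(n\beta+1)^3e^{-2n(x-\beta)^2}.$$

*Proof.* We may assume that $F$ is uniform and $0<t<1$, and by symmetry we consider only positive deviations at $t$. Fix one of the at most $n\beta+1$ integers $i\in[0,n]$ with $z=i/n-t\in(x-\beta,x]$. Put

$$\sigma=\frac{(i+1)(n-i+1)}{n^2}\ge\frac1n.$$

Given $nF_n(t)=i$, the observations on the two sides of $t$ form independent uniform samples. If $D_n\le x$, then $nF_n(y)$ never exceeds $n(y+x)$. The gaps between these two functions at $y=0,t,1$ are $nx$, $n(x-z)$, $nx$. Applying (C) on each side, we bound the conditional probability of $D_n\le x$ by $Cx^2(n\beta+1)^2/\sigma$. By Stirling's formula,

$$P\{nF_n(t)=i\}\le C(n\sigma)^{-1/2}e^{-n\,\mathrm{kl}(i/n,t)}.$$

It remains to prove that

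$$\sigma^{-3/2}e^{-n\,\mathrm{kl}(i/n,t)}\le Ce^{-2nz^2}. \tag{3.2}$$

With $y=i/n-v$ we have

$$\mathrm{kl}(i/n,t)-2z^2=\int_0^zv\Big(\frac1{y(1-y)}-4\Big)dv.$$

The integrand is non-negative, which gives (3.2) for $\sigma>1/16$. Let $\sigma\le1/16$ and $v_0=1/(16\sqrt n)\le z$. For $v\le v_0$ we have $y(1-y)\le\sigma+v_0\le\sqrt\sigma/2$, so the expression in parentheses is at least $\sigma^{-1/2}$. Thus

$$n\big(\mathrm{kl}(i/n,t)-2z^2\big)\ge\sigma^{-1/2}/512,$$

and (3.2) follows again. ∎

We can now show that (1.1) survives a bias of the kind produced by Lemma 2.1.

THEOREM 3.3. *There is an absolute constant $c_0>0$ with the following property. Let $(\mu_j)$ be a finite or countable family of non-random probability measures on $\mathbb R$, and let the non-random numbers $\beta_j\ge0$ satisfy*

$$B:=\Big(\sum_j\beta_j^3\Big)^{1/3}\le c_0\Big(\frac{\log n}n\Big)^{3/4}.$$

*Then the variable*

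$$V=\max\Big\{D_n,\ \sup_j\Big(\int|F_n-F|\,d\mu_j+\beta_j\Big)\Big\}$$

*satisfies $P\{V+c_0/n>\varepsilon\}\le2e^{-2n\varepsilon^2}$ for all $\varepsilon>0$.*

*Proof.* Put $c_1=a/18$; we shall take $c_0\le c_1$. We may assume $\sqrt n\,\varepsilon>0.58$, since otherwise the bound exceeds $1$. We may also assume $\varepsilon\le2$, since otherwise the event is empty. For $x=\varepsilon-2c_1/n$ we have $\sqrt n\,x>0.56$ and

$$2n\varepsilon^2=2nx^2+8c_1x+8c_1^2/n\le2nx^2+ax/2.$$

So it is enough to show that

$$P\{V>x+c_1/n\}\le2e^{-2nx^2-ax/2}. \tag{3.3}$$

*Case 1: $B\le ax^3/40$.* Then $x-B\ge0.9x\ge1/(2\sqrt n)$ and $2n(x-B)^2\ge2nx^2-anx^4/10$. Since $V\le D_n+B$, Lemma 3.1 at the point $x-B$ gives (3.3).

*Case 2: $B>ax^3/40$.* Then $x\le(40c_0/a)^{1/3}\delta_n$. Recall that $n\delta_n^4=\log n$ and that $\sqrt n\,\delta_n^3$ is bounded. For small enough $c_0$ we therefore have

$$nx^4+8nxB\le\tfrac1{24}\log n,\qquad4B\le x. \tag{3.4}$$

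On the event $\mathcal E=\{D_n\le x,\ V>x+c_1/n\}$ there is an index $j$ with

$$\beta_j>c_1/n\quad\text{and}\quad\int(x-|F_n-F|)\,d\mu_j<\beta_j.$$

The integrand is non-negative, so Markov's inequality gives $\mu_j\{|F_n-F|>x-2\beta_j\}\ge1/2$. By Fubini's theorem and Lemma 3.2,

$$\begin{aligned}P(\mathcal E)&\le2\sum_{j:\,\beta_j>c_1/n}\int P\{D_n\le x,\ |F_n(t)-F(t)|>x-2\beta_j\}\,\mu_j(dt)\\&\le Cn^{5/2}x^2B^3e^{-2nx^2+8nxB}.\end{aligned} \tag{3.5}$$

On the other hand, put $R=x+nx^4$. Then $R\ge x^{2/3}(nx^4)^{1/3}=n^{1/3}x^2$, and Lemma 3.1 yields

$$\begin{aligned}2e^{-2nx^2-ax/2}-P\{D_n>x\}&\ge2e^{-2nx^2}(e^{-aR/2}-e^{-aR})\\&\ge aR\,e^{-2nx^2-aR}\ge cn^{1/3}x^2e^{-2nx^2-nx^4}.\end{aligned} \tag{3.6}$$

By (3.4), the ratio of the right side of (3.5) to that of (3.6) is at most

$$Cc_0^3(\log n)^{9/4}\,n^{1/4+1/24-1/3}=Cc_0^3(\log n)^{9/4}n^{-1/24},$$

where $C$ does not depend on $c_0$. If $c_0$ is small enough, this is at most $1$ for all $n\ge2$. Since $P\{V>x+c_1/n\}\le P\{D_n>x\}+P(\mathcal E)$, (3.3) follows. ∎

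In the opposite direction, Le Cam's two-point method shows that a lossless estimator must be able to reproduce details of size $\delta_n^3$.

LEMMA 3.4. *Assume $\delta=\delta_n\le1/8$. Let $G_1,G_2$ be distribution functions on $I$, and let $F_\pm=(\frac12\pm\delta)G_1+(\frac12\mp\delta)G_2$. If $\hat F$ is lossless on $\{F_+,F_-\}$, then some value $S$ of $\hat F$ satisfies*

$$\Big|S-\frac{G_1+G_2}2\Big|\le4\delta^3+\delta(1-|G_1-G_2|)\quad\text{on }I. \tag{3.7}$$

*Proof.* Put $\varepsilon=\delta+4\delta^3$. Inequality (3.7) says that $S$ is within distance $\varepsilon$ of both $F_+$ and $F_-$. Suppose that no value of $\hat F$ has this property. Then the sum of the two error probabilities is at least the overlap $\int\min(dP_+,dP_-)$ of the two laws of the sample.

The sample can be generated by first drawing the number of observations to be taken from $G_1$. This number is binomial with parameters $n$ and $\frac12\pm\delta$, and the rest of the procedure is the same for both signs. The overlap is therefore at least that of the two binomial laws. The single term with index $\lfloor n/2\rfloor$ bounds the latter below by

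$$\frac{(1-4\delta^2)^{n/2}}{2(n+1)}\ge\frac{e^{-2n\delta^2-8n\delta^4}}{2(n+1)}.$$

By (1.2), the sum of the error probabilities is at most $4e^{-2n\delta^2-16n\delta^4}$. Hence $n^8=e^{8n\delta^4}\le8(n+1)$, which is false. ∎

COROLLARY 3.5. *Assume $\delta_n\le1/8$, and put $b=32\delta_n^3$ and $\ell=128^{1/s}h_n$. Let $\Delta\subset I$ be a compact interval with $|\Delta|\ge4\ell$, and let $\Delta_0$ be the concentric interval of length $2\ell$. Suppose that $W_{p,M/2}(I)$ contains a distribution $H_1$ concentrated to the left of $\Delta$ and a distribution $H_2$ concentrated to the right of $\Delta$. Then every estimator lossless on $W_{p,M}(I)$ has a value $S$ such that $|S-1/2|\le3b/4$ on $\Delta$, while the increment of $S$ over $\Delta_0$ is at least $b/2$.*

*Proof.* Let $H$ be the symmetric triangular distribution on $\Delta_0$. Then $\|bH''\|_p\le2b\ell^{-s}=M/2$. So $G_i=(1-b)H_i+bH$, $i=1,2$, and all their mixtures belong to $W_{p,M}(I)$. On $\Delta$, inequality (3.7) becomes

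$$|S-(1-b)/2-bH|\le4\delta_n^3+\delta_nb\le b/4.$$

Both assertions follow, because $H$ rises from $0$ to $1$ over $\Delta_0$. ∎

If this $S$ is a polynomial of degree at most $m$ on $\Delta$, then $S'\ge b/(4\ell)$ somewhere in $\Delta_0$. Applying (2.6) to $S-1/2$ gives

$$|\Delta|\le9m\ell. \tag{3.8}$$

**4. Polynomial estimators on $[0,1]$.** We begin with the negative result. The estimators in it may be nonlinear, may depend on $p$ and $M$, and need not be monotone in $x$.

THEOREM 4.1. (i) *Let $1\le p\le2$ and $M>0$. There are $c(M)>0$ and $n_0(M)$ such that, for $n\ge n_0(M)$, an estimator with values in $\Pi_m$ can be lossless on $W_{p,M}[0,1]$ only if*

$$m\ge c(M)\Big(\frac n{\log n}\Big)^{3/(4s)}.$$

(ii) *Let $1\le p\le3$, $M\ge36$ and $n\ge n_0$, where $n_0$ is an absolute constant. An estimator with values in $\Pi_m$ can be lossless on $W_{p,M}[0,1]$ only if $m\ge c/h_n$. The estimator $T_mF_n$ can be lossless there only if $m\ge c/h_n^2$.*

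*Proof.* (i) The classes increase with $M$, so we may assume $M\le1$. Write $\delta=\delta_n$ and put

$$\Gamma=(1200/M)^3,\qquad\ell=\Gamma\delta^{3/s},\qquad b=M\ell^s/20.$$

Take $n$ so large that $\delta\le1/8$ and $\Gamma\delta^2\le1/4$. Since $1\le s\le3/2$, we have $\ell\le1/4$ and

$$\delta^3\ell^{-s}=\Gamma^{-s}\le\frac M{1200},\qquad\delta\ell^{1-s}=\Gamma^{-s/3}\ell^{1-2s/3}\le\frac M{1200}. \tag{4.1}$$

Let $\psi$ be equal to $1$ on $[0,1/2-2\ell]$, equal to $-1$ on $[1/2+2\ell,1]$, and linear in between. On the support of $\varphi_\ell$ we have $|\psi|\le1/2$ and, by (2.7), $|b\varphi_\ell'|\le1/2$. Hence $1+b\varphi_\ell'+\psi$ and $1+b\varphi_\ell'-\psi$ are probability densities on $[0,1]$. Let $G_1,G_2$ be their distribution functions.

The mixtures $F_\pm$ of Lemma 3.4 have densities $1+b\varphi_\ell'\pm2\delta\psi$. By (2.7) and (4.1),

$$\|F_\pm''\|_p\le M/2+4\delta\ell^{1-s}\le M.$$

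Furthermore, $(G_1(x)+G_2(x))/2=x+b\varphi_\ell(x)$ and

$$G_1(x)-G_2(x)=2\int_0^x\psi\ge1-2\ell-2|x-1/2|.$$

By Lemma 3.4 and (4.1), some $S\in\Pi_m$ satisfies

$$|S(x)-x-b\varphi_\ell(x)|\le4\delta^3+2\delta(\ell+|x-1/2|)\le\frac b{10}\Big(1+\frac{|x-1/2|}\ell\Big).$$

Lemma 2.3, applied to $(S(x)-x)/b$, gives $m\ge1/(12\ell)$.

(ii) Apply Corollary 3.5 with $\Delta=[1/3,2/3]$. Let $H_1$ have density $6(1-3x)_+$ and let $H_2$ be its mirror image; then $\|H_i''\|_p\le18\le M/2$. Choose $n_0$ so that $\delta_n\le1/8$ and $\ell\le1/24$ for $n\ge n_0$. The first assertion now follows from (3.8).

For the second we claim that

$$N_{i,m}(x)\le C\sqrt m\int_\Delta N_{i,m}(y)\,dy\quad\text{for }x\in\Delta_0,\ 0\le i\le m. \tag{4.2}$$

If $i/m\le5/12$, then $N_{i,m}$ decreases on $[5/12,1]$. So $N_{i,m}(x)$ is at most its average over $[5/12,11/24]$. The case $i/m\ge7/12$ is symmetric. In the remaining case, for $y\in\Delta$,

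$$N_{i,m}(y)=\|N_{i,m}\|_\infty\,e^{-m\,\mathrm{kl}(i/m,y)}\ge\|N_{i,m}\|_\infty\,e^{-Cm(y-i/m)^2},$$

and integration gives (4.2).

If $S$ is a value of $T_mF_n$, then $S'$ is a non-negative combination of the $N_{i,m}$, so it also satisfies (4.2). For the value supplied by Corollary 3.5 this yields $b/(4\ell)\le C\sqrt m\cdot3b/2$, whence $m\ge c/h_n^2$. ∎

The positive result matches these bounds, and holds for every sample size.

THEOREM 4.2. *There is an absolute constant $C$ such that, for $1\le p\le3$, $M>0$ and $n\ge2$:*

(i) *if $m\ge C(h_n^{-1}+n^{1/3})$, then*

$$P\{\|Q_mF_n-F\|_\infty>\varepsilon\}\le2e^{-2n\varepsilon^2}\quad\text{for all }\varepsilon>0\text{ and }F\in W_{p,M}[0,1];$$

(ii) *if $m\ge Ch_n^{-2}$, then the same holds for $T_mF_n$.*

*Proof.* (i) Let $\Phi$ be $\tilde F$ on $[-1,2]$, continued by its tangent lines at the ends. The derivative of $\tilde F$ is the even reflection of $F'$ in $0$ and $1$. It is therefore absolutely continuous, and $\|\Phi''\|_p\le3M$. Let $Z=\tilde F_n-\tilde F$ on $[-1,2]$ and $Z=0$ elsewhere. Then $\|Z\|_\infty=D_n$, and $Z=F_n-F$ on $[0,1]$, where the measures $\mu_j$ live. Lemma 2.1 and Proposition 2.2(i) give, almost surely,

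$$\|Q_mF_n-F\|_\infty\le V+Cm^{-3}, \tag{4.3}$$

with $V$ as in Theorem 3.3 and $B\le CMm^{-s}$. Recall that $Mh_n^s=\delta_n^3$ and $s\ge1$. If the constant in the hypothesis is large enough, then $B\le c_0\delta_n^3$ and the last term in (4.3) is at most $c_0/n$. Theorem 3.3 now applies.

(ii) Continue $F$ beyond $[0,1]$ by its one-sided tangent lines, and use Lemma 2.1 with Proposition 2.2(ii). This gives $\|T_mF_n-F\|_\infty\le V$ with $B\le CMm^{-s/2}$, and we conclude in the same way. ∎

Since $3/(4s)=3p/(8p-4)>1/3$, the term $n^{1/3}$ is asymptotically negligible. We obtain the following statement, whose case $p=2$ is (1.4).

COROLLARY 4.3. *Fix either $1\le p\le2$ and $M>0$, or $2<p\le3$ and $M\ge36$. As $n\to\infty$, the least degree of a polynomial estimator lossless on $W_{p,M}[0,1]$ is of exact order*

$$(n/\log n)^{3p/(8p-4)}.$$

*This holds whether or not the values of the estimator are required to be distribution functions.*

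The obstruction in Theorem 4.1 occurs at accuracies near $\delta_n$, where the error probability is very small. At a single fixed confidence level a lower degree suffices, and the argument is much simpler.

PROPOSITION 4.4. *Fix $1\le p\le3$, $M>0$ and $0<\eta<1$. There are $C',c'>0$, depending on $M$ and $\eta$, such that the following holds for all sufficiently small $\varepsilon$. If $n=\lceil\log(2/\eta)/(2\varepsilon^2)\rceil$ and $m\ge C'\varepsilon^{-1/s}$, then*

$$P\{\|Q_mF_n-F\|_\infty>\varepsilon\}<\eta\quad\text{for all }F\in W_{p,M}[0,1].$$

*If $m<c'\varepsilon^{-1/s}$, no estimator with values in $\Pi_m$ has this property, whatever the sample size.*

*Proof.* Define $\lambda>0$ by $2e^{-2\lambda^2}=\eta$. By Kolmogorov's theorem,

$$P\{\sqrt nD_n>\lambda\}\to2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2\lambda^2}<\eta.$$

The limit is continuous in $\lambda$, and the law of $D_n$ does not depend on $F$. So for some $\gamma=\gamma(\eta)>0$ and all small $\varepsilon$ we have $P\{D_n>(1-\gamma)\varepsilon\}<\eta$. Inequality (4.3) holds for every $m$ and gives

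$$\|Q_mF_n-F\|_\infty\le D_n+C(M+1)m^{-s}.$$

This proves the first assertion.

For the second, assume $M\le1$ and define $b,\ell$ by $b=M\ell^s/20=10\varepsilon$. By (2.7), $F(x)=x+b\varphi_\ell(x)$ belongs to $W_{p,M}[0,1]$. Since $\eta<1$, some value of the estimator is within $b/10$ of $F$. Lemma 2.3 gives $m\ge1/(12\ell)$. ∎

**5. Spline estimators with equally spaced knots.** On the real line the critical knot spacing is $h_n$, for every $M>0$ and throughout the range $1\le p\le3$.

THEOREM 5.1. *Let $1\le p\le3$, $M>0$ and $r\ge1$, and let $h>0$ be non-random.*

(i) *Assume $\delta_n\le1/8$. Suppose that an estimator is lossless on $W_{p,M}(\mathbb R)$ and that its values are polynomials of degree at most $r$ on each interval $[ih,(i+1)h]$. Then $h\le1152\,rh_n$.*

(ii) *There is $c(r)>0$ such that $T_h^{(k,r)}F_n$ is lossless on $W_{p,M}(\mathbb R)$ whenever $n\ge2$, $1\le k\le r$, $r-k$ is even and $h\le c(r)h_n$.*

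*Proof.* (i) Let $\ell=128^{1/s}h_n\le128h_n$. If $h<4\ell$, there is nothing to prove. Otherwise apply Corollary 3.5 with $\Delta=[0,h]$, taking for $H_1,H_2$ sufficiently wide triangular distributions. Then (3.8) gives $h\le9r\ell$.

(ii) Apply Lemma 2.1 and Proposition 2.2(iii) with $\Phi=F$ and $Z=F_n-F$. Almost surely $\|T_h^{(k,r)}F_n-F\|_\infty\le V$, where $B\le8A^2Mh^s$ and $A$ depends only on $r$. For small $c(r)$ we have $B\le c_0\delta_n^3$, and Theorem 3.3 completes the proof. ∎

In particular, under $\|F''\|_2\le M$ and for fixed $r$, the widest knot spacing compatible with (1.2) is of order $M^{-2/3}\sqrt{\log n/n}$.

We have not determined the optimal orders for $p>3$, nor the optimal polynomial degree when $2<p\le3$ and $M<36$.
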